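\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\def\lpmln{{\rm LP}^{\rm MLN}}
\def\mo#1{\mathsf{#1}}
\def\ov{\overline}
\def\TW{\mathit{TW}}
\def\SM{\mathrm{SM}}
\def\ch#1{\{#1\}^{\rm ch}}
\def\rar{\rightarrow}
\def\lrar{\leftrightarrow}
\def\modelsht{\models_{\rm ht}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Strong Equivalence Theorem\\ for $\lpmln$ Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
$\lpmln$ assigns probabilities to the stable models of a program whose rules
carry real or infinite weights. Lee and Luo characterized the strong
equivalence of finite propositional $\lpmln$ programs by two conditions:
proportional total weights and classically equivalent reducts. We give a short
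proof of this theorem from the definitions, for arbitrary formulas and for both
soft and hard rules. As the theorem requires, the union of two programs keeps
repeated rules. The proof adds to a program the negation of each of its rules,
with the same weight. This preserves the soft stable models and makes them
equally probable, which removes the difficulty caused by infinite weights. No
auxiliary atoms, iterated construction, or splitting theorem are needed.
\end{abstract}

%------------------------------------------------------------------------
\section{Introduction}
%------------------------------------------------------------------------

The language $\lpmln$ \cite{lee16} combines the stable model semantics with the
weights of Markov Logic \cite{richardson06}. A ``soft'' stable model may violate
some rules of a program, and its probability depends on the weights of the
rules that it satisfies. Two programs are strongly equivalent if one can
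replace the other in any context without changing these probabilities. Lee and
Luo \cite[Theorem~2]{lee19} characterized this relation by a condition on
weights and a condition on reducts. Their paper states the theorem without
proof.

The conditions are easily seen to be sufficient. Necessity is harder because of
hard rules, whose weight $\alpha$ tends to infinity. In the limit a soft stable
model may get probability $0$, and then the distribution reveals neither its
weight nor the fact that it is stable. For instance, the programs
\[
  \{\alpha:\neg a\} \qquad\text{and}\qquad \{\alpha:\neg a,\ \ 1:a\}
\]
violate both conditions, yet no context made of soft rules distinguishes them
(Example~\ref{ex:main}).

The closest earlier work, and the only earlier proof that we know, is by Wang,
Shen, Zhang and Zhang \cite{wang19,wang21}, who obtained the characterization
for programs in rule form at the same time as Lee and Luo. They handle hard
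rules by ``flattening extensions'' \cite[Section~3.2.2]{wang19}. These are built
in stages, each of which introduces a new atom and two hard rules in order to
demote one model of positive probability. The effect of a stage is computed
with the splitting theorem for $\lpmln$. They then show that any two
interpretations get positive probability in some such extension, and match the
constants of proportionality that come from different extensions. In addition,
their definition requires the extended programs to have the same soft stable
models. Under the definition of Lee and Luo, which mentions only probabilities,
this has to be proved.

In this paper, we replace that construction by one step: for each rule $w:R$ of
the first program, add the rule $w:\neg R$. Every interpretation satisfies
exactly one of the two, so all interpretations get the same total weight. Since
negated formulas do not affect stability, the resulting distribution is uniform
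over the soft stable models, and none of them is lost in the limit. Both
conditions can then be read off by adding rules of weight $0$.

The other ingredients are known. The rules of weight $0$ are the test programs
of Lifschitz, Pearce and Valverde \cite{lif01}, which were also used by Turner
\cite{turner01} and, for $\lpmln$, in \cite[Lemma~3.11]{wang21}. Wang et
al.\ \cite{wang19} observed that constraints do not affect soft stable models,
and that adding all atoms as facts makes every interpretation a soft stable
model. The cancellation between a formula and its negation is familiar from
Markov Logic, and underlies the penalty-based form of $\lpmln$ \cite{lee17}.
What is new, to our knowledge, is the use of the negated copy of a program as
its context, and the proof that results.

Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:se} proves
the theorem, using no earlier result, and shows that the proof also works
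within the rule syntax. Section~\ref{sec:struct} derives the versions of the
theorem in terms of choice rules, the logic of here-and-there, and classical
logic.

%------------------------------------------------------------------------
\section{Preliminaries}\label{sec:prelim}
%------------------------------------------------------------------------

\subsection{Review: Language $\lpmln$}

Formulas are built from atoms and $\bot$ using $\land$, $\lor$, $\rar$. We write
$\neg R$ for $R\rar\bot$ and $\top$ for $\neg\bot$. An interpretation is a set
of atoms. The {\em reduct} $R^X$ \cite{fer05} results from substituting $\bot$
for the maximal subformulas of $R$ that are false in $X$. Thus $R^X$ contains
only atoms from $X$, and $X\models R^X$ iff $X\models R$. The reduct of a set
$\Gamma$ of formulas is taken elementwise, and $X$ is a {\em stable model} of
$\Gamma$ if it is minimal among the models of $\Gamma^X$.

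An {\em $\lpmln$ program} $\mo F$ consists of finitely many rules $w:R$, where
$R$ is a formula and $w$ is either a real number (a {\em soft} rule) or the
symbol $\alpha$ (a {\em hard} rule). Rules are counted with multiplicity, and
$\mo F\cup\mo H$ keeps the rules of both programs even if some coincide.
Section~\ref{ssec:sets} explains why the theorem has to be read in this way.

We write $\mo F_X$ for the part of $\mo F$ whose formulas are true in $X$, and
$\ov{\mo F}$ for the set of formulas of $\mo F$. An interpretation $X$ is a
{\em soft stable model} of $\mo F$ if it is a stable model of $\ov{\mo F_X}$.
The set $\SM[\mo F]$ of soft stable models contains $\emptyset$. It is finite,
because by minimality its members contain only atoms occurring in $\mo F$. The
{\em total weight} of a program is
$\TW(\mo F)=\exp\big(\sum_{w:R\,\in\,\mo F}w\big)$, and
\[
  W_{\mo F}(X)=
  \begin{cases}
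    \TW(\mo F_X) & \text{if } X\in\SM[\mo F],\\
    0 & \text{otherwise,}
  \end{cases}
  \qquad\quad
  P_{\mo F}(X)=\lim_{\alpha\to\infty}
     \frac{W_{\mo F}(X)}{\sum_{Z\in\SM[\mo F]}W_{\mo F}(Z)} .
\]
A {\em w-expression} is a function of $\alpha$ of the form $e^{c_1+c_2\alpha}$
with $c_1$ real and $c_2$ an integer. Total weights are w-expressions, and so
are quotients of w-expressions.

\subsection{Models of the Reduct}

It is convenient to write
\[
  M_{\mo F}(X)=\{Y\subseteq X \mid Y\models(\ov{\mo F_X})^X\}.
\]
The following facts restate the definitions:
\begin{gather}
  X\in M_{\mo F}(X),\qquad\text{and}\qquad
  X\in\SM[\mo F]\ \text{ iff }\ M_{\mo F}(X)=\{X\}; \label{eq:sm}\\
  M_{\mo F\cup\mo H}(X)=M_{\mo F}(X)\cap M_{\mo H}(X),\qquad
  \TW((\mo F\cup\mo H)_X)=\TW(\mo F_X)\times\TW(\mo H_X). \label{eq:union}
\end{gather}

%------------------------------------------------------------------------
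\section{Strong Equivalence in $\lpmln$}\label{sec:se}
%------------------------------------------------------------------------

\begin{definition}[\cite{lee19}]\label{def:se}
Programs $\mo F$ and $\mo G$ are {\em strongly equivalent} if
$P_{\mo F\cup\mo H}(X)=P_{\mo G\cup\mo H}(X)$ for every $\lpmln$ program $\mo H$
and every interpretation $X$.
\end{definition}

\begin{example}\label{ex:main}
Let $\mo F=\{\alpha:\neg a\}$ and $\mo G=\{\alpha:\neg a,\ \ 1:a\}$, and let
$\mo H$ consist of soft rules. The soft stable model $\emptyset$ satisfies the
hard rule, so interpretations containing $a$ have probability $0$ under both
$\mo F\cup\mo H$ and $\mo G\cup\mo H$. On the other interpretations the rule
$1:a$ has no effect. Hence $P_{\mo F\cup\mo H}=P_{\mo G\cup\mo H}$.
\end{example}

The following is the main theorem of Lee and Luo \cite[Theorem~2]{lee19}.

\begin{thm}\label{thm:main}
Two $\lpmln$ programs $\mo F$ and $\mo G$ are strongly equivalent (with unions
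keeping repeated rules) iff there is a w-expression $c$ such that the following
hold for all interpretations $X$:
\begin{enumerate}
\item $\TW(\mo F_X)=c\times\TW(\mo G_X)$;
\item $(\ov{\mo F_X})^X$ is classically equivalent to $(\ov{\mo G_X})^X$.
\end{enumerate}
\end{thm}

Since both reducts contain only atoms from $X$, Condition~2 says that
$M_{\mo F}(X)=M_{\mo G}(X)$.

The proof uses one family of contexts. Let $A$ be the finite set of atoms that
occur in $\mo F$ or $\mo G$. For $Y\subseteq A$, let
\[
  \mo H_Y\ =\ \{w:\neg R \mid w:R\in\mo F\}\ \cup\ \{0:p \mid p\in Y\}
     \ \cup\ \{0:p\rar q \mid p,q\in A\setminus Y\},
\]
where the first part has one rule for each occurrence of a rule in $\mo F$.

\begin{lemma}\label{lem:test}
For all $X,Y\subseteq A$,
\[
  \text{\rm (a)}\ \ \TW((\mo F\cup\mo H_Y)_X)=\TW(\mo F),\qquad\qquad
  \text{\rm (b)}\ \ M_{\mo H_Y}(X)=\{X\cap Y,\ X\}.
\]
\end{lemma}

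\begin{proof}
(a) For each rule $w:R$ of $\mo F$, exactly one of $R$ and $\neg R$ is true in
$X$. The other rules have weight $0$.

(b) Consider the formulas of $\mo H_Y$ that are true in $X$. Those of the form
$\neg R$, and those of the form $p\rar q$ with $p\notin X$, are implications
with a false antecedent, so their reducts are tautologies. The rest are the
atoms in $X\cap Y$ and the implications $p\rar q$ with $p,q\in X\setminus Y$,
which are their own reducts. A subset of $X$ satisfies them iff it contains
$X\cap Y$ and either all or none of $X\setminus Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Right-to-left:} For any $\mo H$, Conditions 1 and 2 together with
\eqref{eq:sm} and \eqref{eq:union} give
$\SM[\mo F\cup\mo H]=\SM[\mo G\cup\mo H]$ and
$W_{\mo F\cup\mo H}=c\times W_{\mo G\cup\mo H}$. The factor $c$ cancels in the
normalization.

\medskip\noindent
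{\bf Left-to-right:} Both conditions depend only on $X\cap A$, so it suffices to
consider $X\subseteq A$. Let $c(X)=\TW(\mo F_X)/\TW(\mo G_X)$. By
Lemma~\ref{lem:test}(a) and \eqref{eq:union}, for every $Y\subseteq A$,
\begin{equation}\label{eq:weights}
  \TW((\mo F\cup\mo H_Y)_X)=\TW(\mo F),\qquad\quad
  \TW((\mo G\cup\mo H_Y)_X)=\TW(\mo F)/c(X).
\end{equation}

\noindent{\em Condition 1.} Take $Y=A$. Then $M_{\mo H_A}(X)=\{X\}$ by
Lemma~\ref{lem:test}(b), so every $X\subseteq A$ is a soft stable model of both
$\mo F\cup\mo H_A$ and $\mo G\cup\mo H_A$. By \eqref{eq:weights}, these sets all
have the same positive probability under the first program. By strong
equivalence, the same is true under the second. Hence
\[
  1=\frac{P_{\mo G\cup\mo H_A}(\emptyset)}{P_{\mo G\cup\mo H_A}(X)}
   =\lim_{\alpha\to\infty}\frac{c(X)}{c(\emptyset)} .
\]
A w-expression $e^{c_1+c_2\alpha}$ tends to $1$ only if $c_1=c_2=0$. So
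$c(X)=c(\emptyset)$ for all $X$, which is Condition~1.

\smallskip\noindent{\em Condition 2.} Now neither total weight in
\eqref{eq:weights} depends on $X$. So each of $\mo F\cup\mo H_Y$ and
$\mo G\cup\mo H_Y$ defines the uniform distribution on its soft stable models.
The distributions are equal, and therefore
$\SM[\mo F\cup\mo H_Y]=\SM[\mo G\cup\mo H_Y]$. For $Y\subsetneq X$,
Lemma~\ref{lem:test}(b) and \eqref{eq:union} give
$M_{\mo F\cup\mo H_Y}(X)=M_{\mo F}(X)\cap\{Y,X\}$, so that by \eqref{eq:sm},
\begin{equation}\label{eq:detect}
  Y\in M_{\mo F}(X)\quad\text{iff}\quad X\notin\SM[\mo F\cup\mo H_Y],
  \qquad\text{and likewise for $\mo G$ with the same $\mo H_Y$.}
\end{equation}
Thus $M_{\mo F}(X)$ and $M_{\mo G}(X)$ contain the same proper subsets of $X$.
Both contain $X$, so they are equal.
\end{proof}

\noindent{\bf Example~\ref{ex:main} Continued}\ \
{\sl Here $\mo H_A=\{\alpha:\neg\neg a,\ \ 0:a\}$. The weights of $\emptyset$
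and $\{a\}$ are $e^\alpha$ and $e^\alpha$ under $\mo F\cup\mo H_A$, but
$e^\alpha$ and $e^{\alpha+1}$ under $\mo G\cup\mo H_A$. So the probability of
$\{a\}$ is $1/2$ in one case and $e/(1+e)$ in the other, and the programs are
not strongly equivalent.}

\medskip
The left-to-right part used only the contexts $\mo H_Y$, and the right-to-left
part established proportional weights in every context. This gives the
following.

\begin{cor}\label{cor:tests}
For any $\lpmln$ programs $\mo F$ and $\mo G$, each of the following is
equivalent to their strong equivalence.
\begin{enumerate}
\item[(i)] $P_{\mo F\cup\mo H_Y}=P_{\mo G\cup\mo H_Y}$ for all $Y\subseteq A$.
\item[(ii)] There is a w-expression $c$ such that
  $W_{\mo F\cup\mo H}=c\times W_{\mo G\cup\mo H}$ for all programs $\mo H$.
\end{enumerate}
\end{cor}

Statement (ii) is given in \cite{lee19} as a rewriting of
Definition~\ref{def:se}. It implies that $\mo F\cup\mo H$ and $\mo G\cup\mo H$
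have the same soft stable models, which is Proposition~1 of that paper.

\subsection{Programs in Rule Form}\label{ssec:rules}

In \cite{wang19,wang21}, programs and contexts are in rule form: each formula is
an implication from a conjunction of literals to a disjunction of atoms, where
a literal is an atom $p$ or its negation $\neg p$. The formula $\neg R$ need not
have this form, but a small change to $\mo H_Y$ shows that
Theorem~\ref{thm:main} also holds when $\mo F$, $\mo G$ and the contexts are all
restricted in this way.

For $R$ in rule form, $\neg R$ is classically equivalent to a conjunction of
literals $L_1\land\dots\land L_k$. Let $L_i^*$ be the literal complementary to
$L_i$, and replace $w:\neg R$ in $\mo H_Y$ by the constraints
\[
  w:\ L_1\land\dots\land L_{i-1}\land L_i^*\rar\bot \qquad (1\le i\le k).
\]
This is the expansion of a negated clause used in Max-SAT resolution
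\cite{bonet07,larrosa08}. Every interpretation violates exactly one formula
among $R$ and these constraints: it violates $R$ if all $L_i$ are true, and
otherwise the constraint that belongs to the first false $L_i$. So
Lemma~\ref{lem:test}(a) holds with another fixed w-expression in place of
$\TW(\mo F)$. Lemma~\ref{lem:test}(b) holds because constraints are negated
formulas. The rest of the proof is unchanged.

The proof is also unchanged if interpretations range over a nonempty family
closed under subsets, such as the consistent sets that are used with strong
negation in \cite{wang19,wang21}.

\subsection{Repeated Rules}\label{ssec:sets}

Programs are called sets in \cite{lee19,wang21}, but the characterization
presupposes that weights multiply under union as in \eqref{eq:union}; the proof
of \cite[Lemma~3.13]{wang21} uses this identity too. If union merged identical
rules, the right-to-left direction would be false. The programs
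$\{1:a,\ 2:a\}$ and $\{3:a\}$ satisfy Conditions 1 and 2, but adding $1:a$ would
change the distribution of the second only.

Nothing else depends on this convention. If programs are sets and $\cup$ is set
union, the right-to-left proof applies to every $\mo H$ disjoint from $\mo F$
and $\mo G$, and the left-to-right proof needs only such $\mo H$. To see the
latter, replace each formula $S$ of $\mo H_Y$ by
$S\land\top\land\dots\land\top$, with a fixed number of conjuncts so large that
the result occurs in neither $\mo F$ nor $\mo G$. This changes neither the
models of $S$ nor those of its reducts.

%------------------------------------------------------------------------
\section{Reformulations Using Choice Rules, Logic of Here and There, and
Classical Logic}\label{sec:struct}
%------------------------------------------------------------------------

The ``Theorem on Soft Stable Models'' in \cite{lee19} lists several replacements
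for Condition~2. They are not needed above, and we derive them here for
completeness. We identify a finite set of formulas with its conjunction.

For a set $\Gamma$ of formulas, let $\ch\Gamma=\{R\lor\neg R\mid R\in\Gamma\}$.
For $Y\subseteq X$, satisfaction in the logic of here-and-there ($HT$) is
defined as follows: $\langle Y,X\rangle\modelsht p$ iff $p\in Y$; the clauses
for $\bot$, $\land$, $\lor$ are the usual ones; and
$\langle Y,X\rangle\modelsht R\rar S$ iff $X\models R\rar S$ and, in addition,
$\langle Y,X\rangle\modelsht R$ implies $\langle Y,X\rangle\modelsht S$. We use
two standard facts about unweighted formulas. First, $R\lrar S$ is provable in
$HT$ iff $R$ and $S$ have the same $HT$ models (see \cite{lif01}). Second, by
\cite{fer05},
\begin{equation}\label{eq:ht}
  \langle Y,X\rangle\modelsht R\quad\text{iff}\quad Y\models R^X .
\end{equation}

A pair $\langle Y,X\rangle$ is a {\em soft $HT$ model} of $\mo F$ if it is an
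$HT$ model of $\ov{\mo F_X}$. The translation $\Delta$ uses a new atom $p'$ for
each atom $p$. It commutes with $\land$ and $\lor$, leaves $\bot$ and negated
formulas unchanged, and otherwise is given by $\Delta(p)=p'$ and
$\Delta(R\rar S)=(\Delta(R)\rar\Delta(S))\land(R\rar S)$. The labels below are
those of \cite{lee19}.

\begin{thm}\label{thm:struct}
The following statements about $\lpmln$ programs $\mo F$ and $\mo G$ are
equivalent. Hence each of them can replace Condition~2 of
Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] $\SM[\mo F\cup\mo H]=\SM[\mo G\cup\mo H]$ for every program $\mo H$.
\item[(b)] $(\ov{\mo F_X})^X$ is classically equivalent to $(\ov{\mo G_X})^X$
  for every $X$.
\item[(c)] $(\ch{\ov{\mo F}})^X$ is classically equivalent to
  $(\ch{\ov{\mo G}})^X$ for every $X$.
\item[(d)] The soft $HT$ models of $\mo F$ and $\mo G$ coincide.
\item[(f)] $HT$ proves $\ch{\ov{\mo F}}\lrar\ch{\ov{\mo G}}$.
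\item[(h)] The formulas $p'\rar p$, for all atoms $p$, classically entail
  $\Delta(\ch{\ov{\mo F}})\lrar\Delta(\ch{\ov{\mo G}})$.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (b) says that $M_{\mo F}=M_{\mo G}$. It implies (a) by \eqref{eq:sm}
and \eqref{eq:union}. It follows from (a) by \eqref{eq:detect}, whose derivation
used no assumption on $\mo F$ and $\mo G$.

The reduct $(R\lor\neg R)^X$ is $R^X\lor\bot$ if $X\models R$, and is a
tautology otherwise. So $(\ch{\ov{\mo F}})^X$ is classically equivalent to
$(\ov{\mo F_X})^X$, and (b) is equivalent to (c). By \eqref{eq:ht}, it also
follows that both the soft $HT$ models of $\mo F$ and the $HT$ models of
$\ch{\ov{\mo F}}$ are the pairs $\langle Y,X\rangle$ with $Y\in M_{\mo F}(X)$.
So (b) is equivalent to (d) and to (f).

Finally, the models of the formulas $p'\rar p$ are the sets $Y'\cup X$ with
$Y\subseteq X$, where $Y'=\{p'\mid p\in Y\}$. By induction on $R$, we have
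$Y'\cup X\models\Delta(R)$ iff $\langle Y,X\rangle\modelsht R$. For a negated
formula this follows from \eqref{eq:ht}, since its reduct is $\top$ or $\bot$
according to its truth value in $X$. The other clauses for $\Delta$ repeat the
definition of $\modelsht$. So (f) is equivalent to (h).
\end{proof}

The list in \cite{lee19} has two more items, (e) and (g). They are (f) and (h)
with $\ov{\mo F_X}$ and $\ov{\mo G_X}$, for every $X$, in place of the choice
formulas. We omit them because, as stated, they do not follow from (a). The
programs $\mo F=\{0:a\}$ and $\mo G=\{0:a\lor\neg a\}$ satisfy (b), but for
$X=\{a\}$ these items concern $a\lrar(a\lor\neg a)$ and
$a'\lrar(a'\lor\neg a)$, which are false when all atoms are false. This does not
affect Theorem~\ref{thm:main}.

%------------------------------------------------------------------------
\section{Conclusion}
%------------------------------------------------------------------------

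We proved the characterization of strong equivalence in $\lpmln$ directly from
the definition in terms of limiting probabilities. Adding the negated copy of a
program cancels its weights, hard and soft alike, and keeps its soft stable
models. After that, one context yields the condition on weights, and the usual
test programs of answer set programming yield the condition on reducts. The
contexts are explicit and use only the atoms of the two programs.

\begin{thebibliography}{99}\small

\bibitem{bonet07} M.~L. Bonet, J. Levy \& F. Many\`a (2007):
\emph{Resolution for Max-SAT}. Artificial Intelligence 171, pp.~606--618.

\bibitem{fer05} P. Ferraris (2005): \emph{Answer sets for propositional
theories}. In: Proceedings of LPNMR, pp.~119--131.

\bibitem{larrosa08} J. Larrosa, F. Heras \& S. de Givry (2008): \emph{A logical
approach to efficient Max-SAT solving}. Artificial Intelligence 172,
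pp.~204--233.

\bibitem{lee19} J. Lee \& M. Luo (2019): \emph{Strong equivalence for $\lpmln$
programs}. In: ICLP 2019, EPTCS 306, pp.~196--209. arXiv:1909.08998.

\bibitem{lee17} J. Lee, S. Talsania \& Y. Wang (2017): \emph{Computing $\lpmln$
using ASP and MLN solvers}. Theory and Practice of Logic Programming 17(5--6),
pp.~942--960.

\bibitem{lee16} J. Lee \& Y. Wang (2016): \emph{Weighted rules under the stable
model semantics}. In: Proceedings of KR, pp.~145--154.

\bibitem{lif01} V. Lifschitz, D. Pearce \& A. Valverde (2001): \emph{Strongly
equivalent logic programs}. ACM Transactions on Computational Logic 2(4),
pp.~526--541.

\bibitem{richardson06} M. Richardson \& P. Domingos (2006): \emph{Markov logic
networks}. Machine Learning 62(1--2), pp.~107--136.

\bibitem{turner01} H. Turner (2001): \emph{Strong equivalence for logic programs
and default theories (made easy)}. In: Proceedings of LPNMR, pp.~81--92.

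\bibitem{wang19} B. Wang, J. Shen, S. Zhang \& Z. Zhang (2019): \emph{On the
strong equivalences of $\lpmln$ programs}. In: ICLP 2019, EPTCS 306,
pp.~114--125. arXiv:1909.08238.

\bibitem{wang21} B. Wang, J. Shen, S. Zhang \& Z. Zhang (2021): \emph{On the
strong equivalences for $\lpmln$ programs}. Logical Methods in Computer Science
17(1), pp.~4:1--4:46. arXiv:1909.03764.

\end{thebibliography}

\end{document}
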